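\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informal}{Informal theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
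\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}

\title{Lagrange Multipliers for Stationary Measures:\\ Wasserstein Error Bounds and Hyperbolicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Average-cost reinforcement learning is an optimization problem over stationary state-action distributions. We ask when the stationarity constraint admits Lagrange multipliers, for deterministic $C^1$ dynamics on a compact state space. The relevant constraint qualification is an error bound: the Wasserstein distance to the stationary measures is at most a constant times the Wasserstein violation of stationarity. We prove that it holds if no chain recurrent trajectory carries a nonzero bounded abnormal costate, and we derive optimality conditions from it. Our main result is the converse for systems without control, such as closed loops, that have no arc of periodic points. In particular, a $C^1$ diffeomorphism of a closed manifold with at most countably many periodic points satisfies the error bound if and only if it is Axiom~A without cycles. A volume-preserving one, with no assumption on its periodic points, satisfies it if and only if it is Anosov or has finite order. By duality, these statements are converses to the Ma\~n\'e--Conze--Guivarc'h lemma of ergodic optimization, in its Lipschitz form with a uniform constant.
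\end{abstract}

\section{Main result}\label{sec:intro}

Let $x_{j+1}=f(x_j,a_j)$ be a $C^1$ control system with a compact state space $X$ and a compact action space $A$. We are interested in the problem
\begin{equation}\label{eq:problem}
 \inf_{\mu\in\Delta}\cJ(\mu),\qquad
 \Delta:=\{\mu\in\cP(X\times A)\mid s_\#\mu=f_\#\mu\},
\end{equation}
where $s(x,a):=x$. The constraint says that the current state and the next state have the same law.

Lanzetti, Terpin, and D\"orfler \cite{LTD} name \eqref{eq:problem} among the problems that motivate their variational analysis in the Wasserstein space. Their optimality condition involves the normal cone to the feasible set, and it becomes a Karush--Kuhn--Tucker system once normals are expressed through multipliers. They do this for sublevel sets of a functional, provided that zero is not a subgradient. This route is closed for $\Delta$: it is the set of \emph{minimizers} of the residual $W_2(s_\#\mu,f_\#\mu)$, so zero is always a subgradient there. The standard substitute in variational analysis is an error bound,
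\begin{equation}\label{eq:EB}
 W_p(\mu,\Delta)\le\kappa\,W_p(s_\#\mu,f_\#\mu)\qquad\text{for all }\mu\in\cP(X\times A).
\end{equation}
It is equivalent to exact penalization for all Lipschitz objectives. For $p=1$, it is also equivalent to the existence of Lipschitz multipliers, with a uniform constant, for all Lipschitz costs (Proposition~\ref{prop:faces}). We relate \eqref{eq:EB} to the \emph{abnormal costates} of the system, i.e., the solutions of the adjoint equations with zero cost.

\begin{informal}[Constraint qualification for stationarity]
Let $A$ be a finite disjoint union of compact convex sets, and let $f$ map into the interior of $X$.
\begin{enumerate}
\item If no chain recurrent trajectory carries a nonzero bounded abnormal costate, then \eqref{eq:EB} holds for every $p\in[1,\infty)$.
\item Suppose that there is only one action and no arc of periodic points. If \eqref{eq:EB} holds for some $p\in[1,\infty)$, then the hypothesis of {\rm(i)} holds.
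\end{enumerate}
\end{informal}

Part (ii) is our main result. For a diffeomorphism of a closed manifold, the hypothesis of (i) is Smale's Axiom~A with no cycles, which is equivalent to $\Omega$-stability. Thus, apart from maps with arcs of periodic points, a constraint qualification in the Wasserstein space coincides with a central stability property of smooth dynamics.

A scalar example shows the mechanism. Let $X=[-\frac12,\frac12]$ and $\cJ(\mu)=\int x\dd\mu$, and let the dynamics be $T(x)=x/2$ or $T(x)=x-x^3$. In both cases $\Delta=\{\delta_0\}$ and the optimal value is $0$. A multiplier is a function $u$ with
\begin{equation}\label{eq:toy}
 x+u(T(x))-u(x)\ge0\qquad\text{for all }x\in X.
\end{equation}
For the first map, $u(x)=2x$ works. For the second, the left-hand side is at most $x+\Lip(u)|x|^3$, which is negative for small $x<0$. So no Lipschitz multiplier exists. The cause is $T'(0)=1$: the adjoint equation $\lambda_j=T'(0)\lambda_{j+1}$ has the bounded solution $\lambda_j\equiv1$. In general, such a solution can live on an aperiodic orbit, and there need not be any periodic orbit at which to linearize.

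\subsection{Introduction to the broader context}

\paragraph{Reinforcement learning and control.}
For $\cJ(\mu)=\int\ell\dd\mu$, problem \eqref{eq:problem} is the linear program of average-cost control \cite{GPS}. Its multipliers are the subsolutions of the Bellman equation, called storage functions in economic model predictive control \cite{MAA}. There is no duality gap, but the dual problem need not have a regular solution.

\paragraph{Ergodic optimization.}
With one action, $\Delta$ is the set of invariant measures of a map, and multipliers are called sub-actions \cite{Jenkinson}. Their existence for hyperbolic maps is the Ma\~n\'e--Conze--Guivarc'h lemma. It is a basic tool of the subject, used for instance in Contreras's theorem that optimal measures of expanding maps are generically periodic \cite{Contreras}.

\subsection{Related work}

Optimality conditions in the Wasserstein space have been developed for static problems \cite{LTD} and for optimal control of measures \cite{BF,UT}. The derivative of $\mu\mapsto T_\#\mu$ at absolutely continuous invariant measures is studied in \cite{Kloeckner,FGR}.

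That hyperbolicity yields sub-actions is well known; see \cite{CLT} for expanding circle maps and \cite{Bousch,STY} for Lipschitz sub-actions on locally maximal hyperbolic sets. Part (i) of our result extends this to control systems and to all exponents $p$, by a shadowing argument of classical type. Outside uniform hyperbolicity, specific families such as intermittent maps have been analyzed \cite{Morris}. We know of no general converse.

The closest results to part (ii) derive hyperbolicity from Lipschitz stability of \emph{orbits}. They go back to Guckenheimer \cite{Guckenheimer}. Pilyugin and Tikhomirov \cite{PT} proved that Lipschitz shadowing implies structural stability, and Osipov, Pilyugin, and Tikhomirov \cite{OPT} proved that Lipschitz periodic shadowing is equivalent to $\Omega$-stability. Shadowing provides a true orbit that follows a given pseudo-orbit step by step. The error bound provides only an invariant measure near the pseudo-orbit. This measure may be diffuse, and its orbits may visit the points of the pseudo-orbit in a different order.

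Our proof uses Boshernitzan's recurrence estimate \cite{Boshernitzan}, Mather's localization of vector fields along orbit segments \cite{Mather}, and the idea of linearizing a Lipschitz stability property \cite{PT,OPT}. Superpolynomially accurate periodic approximations appear in \cite{BQ,Contreras}, where they are consequences of hyperbolicity.

\subsection{More details on our contributions}

The difficulty in part (ii) is that \eqref{eq:EB} cannot be linearized directly at a diffuse measure. A divergence-free displacement leaves such a measure unchanged, so closeness of measures does not give closeness of vector fields. We proceed in three steps. First, we apply the error bound repeatedly to show that a generic invariant measure has Hausdorff dimension zero. Second, this yields almost closed orbits that, at a suitable scale, look like well-separated atoms. At that scale mass cannot be rearranged, and \eqref{eq:EB} does linearize. The limit is a plan-valued variation over a converging sequence of base measures, as in the general subgradients and normals of \cite{LTD}. Third, we localize the linearized inequality to exclude bounded costates. The argument needs only $C^1$ regularity, allows noninvertible maps with critical points, and never perturbs the dynamics.

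\section{Stationary measures and their variational geometry}\label{sec:geometry}

\subsection{Preliminaries}\label{sec:prelim}

The following assumptions hold throughout. The ambient space $M$ is a complete connected $d$-dimensional Riemannian manifold, e.g., $\R^d$, and $X\subseteq M$ is compact and nonempty. The set $A\subset\R^m$ is a finite union of pairwise disjoint nonempty compact convex sets, and $N_A(a)$ is the normal cone of the piece containing $a$. We write $Z:=X\times A$ and $z=(x,a)$. The map $f$ is $C^1$ on a neighborhood of $Z$, and $f(Z)\subseteq\inte X$. This inclusion is automatic when $X=M$ is a closed manifold. If $A$ is a single point, we identify $Z$ with $X$ and write $T$ for $f$.

Distances on $M$ and $M\times\R^m$ are denoted by $\sd$, and $W_p$ is the Wasserstein distance of order $p\in[1,\infty)$. It metrizes narrow convergence on the compact set $\cP(Z)$, and $W_p^p$ is jointly convex under mixtures \cite{Villani}. The set $\Delta$ is convex, compact, and nonempty. We put
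\[
 \rho_p(\mu):=W_p(s_\#\mu,f_\#\mu),\qquad \beta(\ell):=\min_{\mu\in\Delta}\int\ell\dd\mu .
\]

\subsection{Error bounds and multipliers}

\begin{definition}[Error bound]
The system satisfies $(\mathrm{EB}_p)$ with constant $\kappa$ if $W_p(\mu,\Delta)\le\kappa\rho_p(\mu)$ for all $\mu\in\cP(Z)$.
\end{definition}

The next proposition explains why this is the right constraint qualification. It rests on Clarke's exact penalization \cite{Clarke} and on convex duality.

\begin{proposition}[Equivalent forms of the error bound]\label{prop:faces}
\leavevmode
\begin{enumerate}
\item $(\mathrm{EB}_p)$ holds if and only if, for every $W_p$-Lipschitz $\cJ:\cP(Z)\to\R$, every local minimizer of \eqref{eq:problem} is a local minimizer of $\cJ+K\rho_p$ on $\cP(Z)$ for some $K<\infty$.
\item $(\mathrm{EB}_1)$ holds with constant $\kappa$ if and only if, for every Lipschitz $\ell:Z\to\R$, there is $u:X\to\R$ with
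\begin{equation}\label{eq:subaction}
 \Lip(u)\le\kappa\Lip(\ell)\quad\text{and}\quad \ell(x,a)+u(f(x,a))-u(x)\ge\beta(\ell)\ \text{ on }Z .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Recurrent trajectories and abnormal costates}

A \emph{chain} is a family $(z_j)_{j\in I}$ in $Z$, where $I$ is either a finite interval of integers or $\Z/n\Z$. In the second case we call it a \emph{cycle}. Its \emph{jumps} are $e_j:=\sd(f(z_{j-1}),x_j)$, defined when $j-1,j\in I$. An $\eta$-chain has all jumps at most $\eta$, and a \emph{trajectory} has all jumps zero. A \emph{full trajectory} is a trajectory indexed by $\Z$. We call a compact set $K\subseteq Z$ \emph{invariant} if each of its points lies on a full trajectory in $K$. Then $K\subseteq\inte X\times A$, and every trajectory in $K$ extends to a full one in $K$.

The \emph{chain recurrent set} $\cR$ consists of the points that lie on an $\eta$-cycle for every $\eta>0$. Any limit of points on $\eta_k$-cycles with $\eta_k\to0$ belongs to $\cR$. Hence $\cR$ is compact and invariant, and every neighborhood of $\cR$ contains all $\eta$-cycles once $\eta$ is small.

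\begin{definition}[Normal system]
An \emph{abnormal costate} along a full trajectory $(z_j)$ is a sequence of tangent vectors $\lambda_j$ at $x_j$ such that
\begin{equation}\label{eq:abnormal}
 \lambda_j=D_xf(z_j)^\top\lambda_{j+1},\qquad -D_af(z_j)^\top\lambda_{j+1}\in N_A(a_j)\qquad(j\in\Z).
\end{equation}
An invariant set is \emph{normal} if no full trajectory in it carries a nonzero bounded abnormal costate. The system is \emph{normal} if $\cR$ is.
\end{definition}

With one action, the second condition in \eqref{eq:abnormal} is void.

\paragraph{Comparison with the literature.}
For diffeomorphisms, normality is a familiar property.

\begin{proposition}[Classical]\label{prop:classical}
For a $C^1$ diffeomorphism $T$ of a closed manifold, the following are equivalent: $T$ is normal; $\cR$ is a uniformly hyperbolic set; $T$ is Axiom~A and has no cycles of basic sets; $T$ is $C^1$ $\Omega$-stable.
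\end{proposition}

Indeed, a vector bundle automorphism over a compact chain recurrent base is hyperbolic if and only if it has no nonzero bounded orbit \cite{SS,Selgrade}. We apply this to $(DT^\top)^{-1}$ over $T|_{\cR}$, which is chain recurrent \cite{Conley}. The second equivalence is in \cite{FS}, and the third is due to Smale \cite{Smale} and Palis \cite{Palis}.

\section{Optimality conditions}\label{sec:optimality}

We begin with sufficiency. A continuous $\ell:Z\to\R$ is a \emph{first variation} of $\cJ$ at $\mu^*$ if, for every $\mu\in\cP(Z)$, we have $\cJ((1-t)\mu^*+t\mu)=\cJ(\mu^*)+t\int\ell\dd(\mu-\mu^*)+o(t)$ as $t\searrow0$.

\begin{theorem}[Error bound and first-order conditions]\label{thm:sufficient}
Suppose that the system is normal.
\begin{enumerate}
\item $(\mathrm{EB}_p)$ holds for every $p\in[1,\infty)$.
\item Let $\kappa$ be the constant in $(\mathrm{EB}_1)$, and let $\mu^*$ be a local minimizer of \eqref{eq:problem} at which $\cJ$ has a Lipschitz first variation $\ell$. Then some $u$ satisfies \eqref{eq:subaction}, with equality in the second inequality on $\supp\mu^*$.
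\item If, moreover, $\ell$ is $C^1$, there is a stationary process $(z_j,\lambda_j)_{j\in\Z}$ with $z_0\sim\mu^*$, $x_{j+1}=f(z_j)$, $|\lambda_j|\le\kappa\Lip(\ell)$, and
\begin{equation}\label{eq:KKT}
 \lambda_j=\nabla_x\ell(z_j)+D_xf(z_j)^\top\lambda_{j+1},\qquad
 0\in\nabla_a\ell(z_j)+D_af(z_j)^\top\lambda_{j+1}+N_A(a_j).
\end{equation}
\end{enumerate}
\end{theorem}

We now state the main result. A \emph{periodic arc} of $T$ is an embedded $C^1$ arc that consists of fixed points of one iterate $T^n$. A map with at most countably many periodic points has none.

\begin{theorem}[The error bound forces normality]\label{thm:main}
Let $T$ be $C^1$ near $X$ with $T(X)\subseteq\inte X$, and let $p\in[1,\infty)$. Then $T$ is normal if and only if it satisfies $(\mathrm{EB}_p)$ and has no periodic arc.
\end{theorem}

\begin{corollary}[Converse of the Ma\~n\'e--Conze--Guivarc'h lemma]\label{cor:diffeo}
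Let $T$ be a $C^1$ diffeomorphism of a closed connected manifold, and let $p\in[1,\infty)$. Consider the statements
\begin{enumerate}[label={\rm(\alph*)}]
\item $(\mathrm{EB}_p)$ holds;
\item there is $\kappa<\infty$ such that every Lipschitz $\ell$ admits a function $u$ with $\ell+u\circ T-u\ge\beta(\ell)$ and $\Lip(u)\le\kappa\Lip(\ell)$.
\end{enumerate}
If $T$ has no periodic arc, each of them holds if and only if $T$ is Axiom~A without cycles. If $T$ preserves volume, each of them holds if and only if $T$ is Anosov or $T^n=\mathrm{Id}$ for some $n\ge1$.
\end{corollary}

\subsection{Discussion}

\paragraph{Relation to classical variational analysis.}
System \eqref{eq:KKT} is the Karush--Kuhn--Tucker system of \eqref{eq:problem}. It balances the Wasserstein gradient $(\mathrm{Id},\nabla\ell)_\#\mu^*$ against a multiplier, the law of $(x_0,\lambda_0)$, which is a variation in the sense of \cite{LTD}. Normality plays the role of the Mangasarian--Fromovitz condition. In nonlinear programming, that condition is much stronger than an error bound; for instance, all finite linear systems satisfy the latter. Theorem~\ref{thm:main} shows that, for the invariance constraint, periodic arcs account for the whole difference.

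\paragraph{Scope.}
We prove necessity only without control and, in Example~\ref{ex:forcing}, for autonomous subsystems. We do not claim that normality is necessary for general control systems. The constant in (b) is uniform in $\ell$, and we do not know whether this can be dropped. Stochastic dynamics enter only as perturbations, in Section~\ref{sec:applications}.

\subsection{Pedagogical examples}

\begin{example}[A small control restores the multipliers]
Let $f(x,a)=x-x^3+a$ on $X=[-\frac12,\frac12]$, with $A=[-c,c]$ and $0<c<\frac18$. Since $D_xf>0$, a nonzero abnormal costate has constant sign. By \eqref{eq:abnormal}, either $a_j\equiv c$ or $a_j\equiv-c$. The only full orbit in $X$ of the increasing map $f(\cdot,\pm c)$ is its fixed point $\pm c^{1/3}$. There $D_xf<1$, so the costate is unbounded. The system is thus normal, although \eqref{eq:toy} has no Lipschitz solution for $c=0$.
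\end{example}

\begin{example}[Periodic arcs are a true exception]\label{ex:finite}
If $T^n=\mathrm{Id}$, then $\nu=\frac1n\sum_{j<n}T^j_\#\mu$ is invariant, and $W_p(\mu,\nu)\le\max_{j<n}W_p(\mu,T^j_\#\mu)\le C\rho_p(\mu)$. So $(\mathrm{EB}_p)$ holds, but $T$ is not normal.
\end{example}

\begin{example}[Hyperbolic periodic orbits do not suffice]
Let $T(x)=bx(1-x)$ on $X=[0.01,0.99]$, where $b\approx3.68$ is such that $T^3(\frac12)$ is the nonzero fixed point. It is classical that all periodic orbits are repelling and that $T$ is transitive on $[T^2(\frac12),T(\frac12)]$. This interval therefore lies in $\cR$ and contains a full orbit with $x_0=\frac12$. Set $\lambda_j=0$ for $j\le0$ and $\lambda_j=1/(T^{j-1})'(x_1)$ for $j\ge1$. This abnormal costate is nonzero and bounded. By Theorem~\ref{thm:main}, $(\mathrm{EB}_p)$ fails for every $p$.
\end{example}

\begin{example}[Exogenous inputs]\label{ex:forcing}
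Let $X=X_1\times X_2$ and $f(y,x',a)=(T(y),g(y,x',a))$. Then $(\mathrm{EB}_p)$ for $f$ implies $(\mathrm{EB}_p)$ for $T$. Indeed, given $\mu_1\in\cP(X_1)$, take a Markov chain $(y_j)$ with marginals $\mu_1$ such that each $(Ty_j,y_{j+1})$ is an optimal plan. Drive the second component with it and with a constant action. The average law $\mu$ of the first $n$ steps has first marginal $\mu_1$ and $\rho_p(\mu)^p\le W_p(\mu_1,T_\#\mu_1)^p+O(1/n)$. Stationary measures project to $T$-invariant ones, and the claim follows. For instance, a system forced by an irrational rotation never satisfies the error bound, whatever the control does.
\end{example}

\section{Applications}\label{sec:applications}

\subsection{Robustness to model error}
Suppose that the true transition kernel $P$ satisfies $W_p(P(\cdot\,|\,z),\delta_{f(z)})\le\varepsilon$ for all $z$. Then each of its stationary state-action distributions has $\rho_p\le\varepsilon$. Let $v(\varepsilon):=\min\{\cJ(\mu)\mid\rho_p(\mu)\le\varepsilon\}$. For a normal system and a $W_p$-Lipschitz objective, Theorem~\ref{thm:sufficient} gives
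\[
 0\le v(0)-v(\varepsilon)\le\kappa\Lip(\cJ)\,\varepsilon ,
\]
with no mixing assumption. For a map that is not normal and has no periodic arc, Theorem~\ref{thm:main} shows that $\limsup_{\varepsilon\searrow0}(v(0)-v(\varepsilon))/\varepsilon=\infty$ for the $1$-Lipschitz objective $\cJ=-W_p(\cdot,\Delta)$.

\subsection{Discretization}
Let $Z_h\subset Z$ be finite and $h$-dense, and let $\ell$ be Lipschitz. Let $\beta_h$ be the minimum of $\int\ell\dd\mu$ over all $\mu\in\cP(Z_h)$ with $\rho_1(\mu)\le(1+\Lip(f))h$. This is a finite linear program. Rounding an optimal stationary measure to $Z_h$ gives a feasible point. For a normal system we therefore obtain first-order convergence:
\[
 -\kappa(1+\Lip(f))\Lip(\ell)\,h\le\beta_h-\beta(\ell)\le\Lip(\ell)\,h .
\]

{\small
\begin{thebibliography}{99}
\bibitem{LTD} N.~Lanzetti, A.~Terpin, and F.~D\"orfler. Variational analysis in the Wasserstein space. arXiv:2406.10676, 2024.
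\bibitem{GPS} V.~Gaitsgory, A.~Parkinson, and I.~Shvartsman. Linear programming formulations of deterministic infinite horizon optimal control problems in discrete time. \emph{Discrete Contin. Dyn. Syst. B} 22, 2017.
\bibitem{MAA} M.~A. M\"uller, D.~Angeli, and F.~Allg\"ower. On necessity and robustness of dissipativity in economic model predictive control. \emph{IEEE Trans. Automat. Control} 60, 2015.
\bibitem{Jenkinson} O.~Jenkinson. Ergodic optimization in dynamical systems. \emph{Ergodic Theory Dynam. Systems} 39, 2019.
\bibitem{Contreras} G.~Contreras. Ground states are generically a periodic orbit. \emph{Invent. Math.} 205, 2016.
\bibitem{BF} B.~Bonnet and H.~Frankowska. Necessary optimality conditions for optimal control problems in Wasserstein spaces. \emph{Appl. Math. Optim.} 84, 2021.
\bibitem{UT} F.~Urrea and E.~Treum\'un. Pontryagin maximum principle for non-smooth state-constrained control problems over Wasserstein spaces. arXiv:2609.17197, 2026.
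\bibitem{Kloeckner} B.~Kloeckner. Optimal transport and dynamics of expanding circle maps acting on measures. \emph{Ergodic Theory Dynam. Systems} 33, 2013.
\bibitem{FGR} D.~Finamore, A.~Magalh\~aes de S\'a Gomes, and C.~S. Rodrigues. Pushforward dynamics on Wasserstein spaces and measure rigidity. arXiv:2609.00451, 2026.
\bibitem{CLT} G.~Contreras, A.~O. Lopes, and P.~Thieullen. Lyapunov minimizing measures for expanding maps of the circle. \emph{Ergodic Theory Dynam. Systems} 21, 2001.
\bibitem{Bousch} T.~Bousch. Le lemme de Ma\~n\'e-Conze-Guivarc'h pour les syst\`emes amphi-dynamiques rectifiables. \emph{Ann. Fac. Sci. Toulouse Math.} 20, 2011.
\bibitem{STY} X.~Su, P.~Thieullen, and W.~Yu. Lipschitz sub-actions for locally maximal hyperbolic sets of a $C^1$ map. \emph{Discrete Contin. Dyn. Syst.} 44, 2024.
\bibitem{Morris} I.~D. Morris. The Ma\~n\'e--Conze--Guivarc'h lemma for intermittent maps of the circle. \emph{Ergodic Theory Dynam. Systems} 29, 2009.
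\bibitem{Guckenheimer} J.~Guckenheimer. Absolutely $\Omega$-stable diffeomorphisms. \emph{Topology} 11, 1972.
\bibitem{PT} S.~Yu. Pilyugin and S.~Tikhomirov. Lipschitz shadowing implies structural stability. \emph{Nonlinearity} 23, 2010.
\bibitem{OPT} A.~V. Osipov, S.~Yu. Pilyugin, and S.~B. Tikhomirov. Periodic shadowing and $\Omega$-stability. \emph{Regul. Chaotic Dyn.} 15, 2010.
\bibitem{Boshernitzan} M.~D. Boshernitzan. Quantitative recurrence results. \emph{Invent. Math.} 113, 1993.
\bibitem{Mather} J.~N. Mather. Characterization of Anosov diffeomorphisms. \emph{Indag. Math.} 30, 1968.
\bibitem{BQ} X.~Bressaud and A.~Quas. Rate of approximation of minimizing measures. \emph{Nonlinearity} 20, 2007.
\bibitem{Villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\bibitem{Clarke} F.~H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{SS} R.~J. Sacker and G.~R. Sell. Existence of dichotomies and invariant splittings for linear differential systems I, II. \emph{J. Differential Equations} 15, 1974, and 22, 1976.
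\bibitem{Selgrade} J.~F. Selgrade. Isolated invariant sets for flows on vector bundles. \emph{Trans. Amer. Math. Soc.} 203, 1975.
\bibitem{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. Amer. Math. Soc., 1978.
\bibitem{FS} J.~E. Franke and J.~F. Selgrade. Hyperbolicity and chain recurrence. \emph{J. Differential Equations} 26, 1977.
\bibitem{Smale} S.~Smale. The $\Omega$-stability theorem. \emph{Proc. Sympos. Pure Math.} 14, 1970.
\bibitem{Palis} J.~Palis. On the $C^1$ $\Omega$-stability conjecture. \emph{Publ. Math. IH\'ES} 66, 1988.
\bibitem{BK} M.~Brin and A.~Katok. On local entropy. In \emph{Geometric Dynamics}, Lecture Notes in Math. 1007, Springer, 1983.
\bibitem{Walters} P.~Walters. \emph{An Introduction to Ergodic Theory}. Springer, 1982.
\end{thebibliography}
}

\appendix

\section{An auxiliary shadowing lemma}

\begin{lemma}[Shadowing]\label{lem:shadow}
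Let $K$ be a normal invariant set. There are $\delta>0$, $C<\infty$, and $\gamma\in(0,1)$ with the following property. For every $\delta$-chain $(\bar z_j)_{j\in I}$ within distance $\delta$ of $K$, with jumps $\bar e_k$, there is a trajectory $(z_j)_{j\in I}$ with
\[
 \sd(z_j,\bar z_j)\le C\omega_j,\qquad \omega_j:=\max_k\gamma^{|j-k|}\bar e_k .
\]
Here $|j-k|$ is the cyclic distance if $I=\Z/n\Z$. In particular, $\sum_j\sd(z_j,\bar z_j)^p\le\frac{2C^p}{1-\gamma}\sum_k\bar e_k^{\,p}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a dual estimate.}
Consider a chain $(z_j)$ with small jumps, and identify the tangent spaces at $f(z_j)$ and $x_{j+1}$ by parallel transport. Attach a tangent vector $\lambda_j$ at $x_j$ to each jump $e_j$, and put $\lambda_j=0$ for all other $j\in\Z$. For $j\in I$, let
\[
 g_j:=\bigl(D_xf(z_j)^\top\lambda_{j+1}-\lambda_j,\ D_af(z_j)^\top\lambda_{j+1}\bigr),\qquad
 r_j:=\dist\bigl(-g_j,\{0\}\times N_A(a_j)\bigr),
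\]
and put $r_j=0$ otherwise. Cycles are extended periodically. We claim that, for all large $N$ and every $\frac1N$-chain within distance $\frac1N$ of $K$,
\begin{equation}\label{eq:local}
 |\lambda_j|\le\tfrac12\max_{|i-j|\le N}|\lambda_i|+N\max_{|i-j|\le N}r_i .
\end{equation}
If not, we can shift and scale counterexamples so that $|\lambda_0|=1$, and $|\lambda_i|<2$ and $r_i<1/N$ for $|i|\le N$, along a sequence $N\to\infty$. Since $N_A$ has closed graph, a diagonal subsequence converges to a trajectory in $K$, indexed by an interval of $\Z$, with a nonzero bounded solution of \eqref{eq:abnormal}. This solution vanishes at the first index and after the last index, if these exist. Extend the trajectory to a full one in $K$ and the costate by zero. This contradicts normality.

Fix such an $N$, so large that $1/N$ is below the injectivity radius on $X$ and that points within $1/N$ of $s(K)$ lie in $\inte X$. Iterating \eqref{eq:local} gives $|\lambda_j|\le N\sum_{l\ge0}2^{-l}\max_{|i-j|\le(l+1)N}r_i$. Let $\gamma^{-N}=3/2$. For positive weights with $\omega_j\le\gamma^{-|i-j|}\omega_i$, summation over $j\in I$ yields
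\begin{equation}\label{eq:weighted}
 \sum_j\omega_j|\lambda_j|\le C_1\sum_j\omega_jr_j,\qquad C_1:=N\sum_{l\ge0}2^{-l}\bigl(2(l+1)N+1\bigr)(3/2)^{l+1}<\infty .
\end{equation}

\emph{Step 2: minimization.}
Let $C:=2C_1$ and $\delta:=1/(N(1+C))$. We may assume that some $\bar e_k>0$, so that the weights in the statement are admissible in \eqref{eq:weighted}. Let $z\in Z^I$ minimize
\[
 \max_j\frac{e_j(z)}{\omega_j}+\frac1C\max_j\frac{\sd(z_j,\bar z_j)}{\omega_j}.
\]
The value at $\bar z$ is at most $1$. Hence $e_j(z)\le\omega_j\le\delta$ and $\sd(z_j,\bar z_j)\le C\omega_j$, and Step~1 applies to $z$.

Suppose that the first maximum is positive. The jumps attaining it are then $C^1$ near $z$. By minimality, $\max_jDe_j[\zeta]/\omega_j\ge-1/C$, with $j$ ranging over these jumps, for every $\zeta$ in the tangent cone of $Z^I$ with $|\zeta_i|\le\omega_i$ for all $i$. The minimax theorem gives convex weights $\alpha_j$ with $\sum_j\alpha_jDe_j[\zeta]/\omega_j\ge-1/C$ for all these $\zeta$. Now $De_j[\zeta]=\ip{n_j}{Df(z_{j-1})\zeta_{j-1}-\xi_j}$, where $n_j$ is a unit vector and $\xi_j$ is the state component of $\zeta_j$. With $\lambda_j:=\alpha_jn_j/\omega_j$, the inequality reads $\sum_j\ip{g_j}{\zeta_j}\ge-1/C$. Minimizing over $\zeta$ gives $\sum_j\omega_jr_j\le1/C$. Since $\sum_j\omega_j|\lambda_j|=1$, this contradicts \eqref{eq:weighted}. So $z$ is a trajectory.
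\end{proof}

\section{Proofs for Section~\ref{sec:geometry}}

\begin{proof}[Proof of Proposition~\ref{prop:faces}]
(i) Assume $(\mathrm{EB}_p)$, and let $\mu$ be close to a local minimizer $\mu^*$. A nearest point $\nu\in\Delta$ to $\mu$ is also close to $\mu^*$, so
\[
 \cJ(\mu)\ge\cJ(\nu)-\Lip(\cJ)W_p(\mu,\nu)\ge\cJ(\mu^*)-\kappa\Lip(\cJ)\rho_p(\mu).
\]
Conversely, every point of $\Delta$ minimizes $\cJ=-W_p(\cdot,\Delta)$ on $\Delta$. So the error bound holds near each point of $\Delta$ and, by compactness, on an open neighborhood of $\Delta$. Outside this neighborhood, $\rho_p$ has a positive lower bound and $W_p(\cdot,\Delta)$ is bounded.

(ii) Assume $(\mathrm{EB}_1)$ and let $K=\kappa\Lip(\ell)$. Then $\int\ell\dd\mu+K\rho_1(\mu)\ge\beta(\ell)$ for all $\mu$. By Kantorovich--Rubinstein duality, this says that
\[
 \min_{\mu\in\cP(Z)}\ \max_{\Lip(u)\le K}\int(\ell+u\circ f-u\circ s)\dd\mu\ge\beta(\ell).
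\]
Both variables range over compact convex sets if $u$ is normalized at a point. Exchanging $\min$ and $\max$ gives \eqref{eq:subaction}. Conversely, the same exchange gives $W_1(\mu,\Delta)=\max_{\Lip(\ell)\le1}(\beta(\ell)-\int\ell\dd\mu)$, which is at most $\kappa\rho_1(\mu)$ by \eqref{eq:subaction}.
\end{proof}

\section{Proof of Theorem~\ref{thm:sufficient}}

\begin{proof}[Proof of {\rm(i)}]
We first show that the empirical measure $\mu_z$ of any cycle of length $n$ satisfies
\begin{equation}\label{eq:cycleEB}
 n\,W_p(\mu_z,\Delta)^p\le C\sum_je_j^p ,
\end{equation}
with $C$ independent of the cycle. Fix $\eta>0$ so small that Lemma~\ref{lem:shadow}, with $K=\cR$, applies to all $2\eta$-cycles. The empirical measure of a periodic trajectory is stationary, so \eqref{eq:cycleEB} holds for these cycles.

Now let the cycle have $b\ge1$ jumps larger than $\eta$, and cut it there into $b$ $\eta$-chains. Partition $X$ into $N$ cells of diameter at most $\eta$, and split each chain as follows. Let $i$ be its first index and $j$ the last index for which $x_j$ lies in the cell of $x_i$. If $j>i$, the block $z_i,\dots,z_{j-1}$ closes up to a $2\eta$-cycle. Set $z_j$ aside and repeat from $j+1$. Each round uses a new cell, so in total there are at most $Nb$ blocks and $Nb$ points set aside. Replace each block by a shadowing periodic trajectory, and each point set aside by a fixed element of $\Delta$. The resulting mixture is stationary, whence
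\[
 n\,W_p(\mu_z,\Delta)^p\le C'\Bigl(\sum_je_j^p+Nb(2\eta)^p\Bigr)+Nb\,\diam(Z)^p .
\]
Since $b\le\eta^{-p}\sum_je_j^p$, we obtain \eqref{eq:cycleEB}.

For general $\mu$, the gluing lemma gives a Markov chain $(z_j)$ with marginals $\mu$ such that each $(f(z_{j-1}),x_j)$ is an optimal plan. Regard $z_0,\dots,z_{n-1}$ as a cycle. Then $\mu=\E\mu_z$, and convexity gives
\[
 W_p(\mu,\Delta)^p\le\E\,W_p(\mu_z,\Delta)^p\le C\bigl(\rho_p(\mu)^p+\diam(X)^p/n\bigr).
\]
Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of {\rm(ii)} and {\rm(iii)}]
Since $\Delta$ is convex, $\mu^*$ minimizes $\int\ell\dd\mu$ on $\Delta$. Take $u$ from Proposition~\ref{prop:faces}(ii). The continuous function $\ell+u\circ f-u\circ s-\beta(\ell)$ is nonnegative and has $\mu^*$-integral zero, which proves (ii).

Let $K=\kappa\Lip(\ell)$, and let $(z_j)$ be a full trajectory in $\supp\mu^*$. If $(z_j')$ differs from it at finitely many indices, then (ii) and telescoping give
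\[
 \sum_j\bigl(\ell(z_j')-\ell(z_j)\bigr)\ge\sum_j\bigl(u(x'_{j+1})-u(f(z'_j))\bigr)\ge-K\sum_je_j(z').
\]
Differentiating, we get $\sum_j\ip{\nabla\ell(z_j)}{\zeta_j}+K\sum_j|Df(z_j)\zeta_j-\xi_{j+1}|\ge0$ for all finitely supported feasible directions $\zeta$, with state components $\xi$. The product of the balls $\{|\lambda_j|\le K\}$ is compact and convex. By the minimax theorem, it contains one sequence $\lambda$ with
\[
 \sum_j\ip{\nabla\ell(z_j)}{\zeta_j}+\sum_j\ip{\lambda_{j+1}}{Df(z_j)\zeta_j-\xi_{j+1}}\ge0\qquad\text{for all such }\zeta .
\]
Since $x_j\in\inte X$, this is \eqref{eq:KKT}.

The pairs $(z,\lambda)$ with these properties thus form a compact shift-invariant set that projects onto the full trajectories in $\supp\mu^*$. Because $\mu^*\in\Delta$, these trajectories carry a stationary Markov chain with marginal $\mu^*$. Lift its law in any way, average the lift over $n$ shifts, and take a limit point as $n\to\infty$. This is the law of the required process.
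\end{proof}

\section{From the error bound to normality}

In this appendix there is one action, and $(\mathrm{EB}_p)$ holds with constant $\kappa$. Let $q\in(1,\infty]$ be the exponent conjugate to $p$. Let $\Lambda$ be the closure of the union of the supports of all invariant measures. Then $T(\Lambda)=\Lambda$, so $\Lambda$ is invariant. We test the error bound mainly on the measures
\begin{equation}\label{eq:orbit}
 \mu_{x,n}:=\frac1n\sum_{j=0}^{n-1}\delta_{T^jx},\qquad\text{for which}\qquad\rho_p(\mu_{x,n})\le n^{-1/p}\,\sd(x,T^nx).
\end{equation}

\subsection{Generic invariant measures have dimension zero}

Let $\cE_0$ be the set of ergodic measures carried by a set of Hausdorff dimension zero.

\begin{lemma}\label{lem:dimension}
\leavevmode
\begin{enumerate}
\item $\Delta$ is the closed convex hull of $\cE_0$.
\item Every ergodic measure is the limit of measures $\mu_{x_k,n_k}$ with $x_k\in\Lambda$, $n_k\ge k$, and $\sd(x_k,T^{n_k}x_k)\le n_k^{-k}$.
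\item If $\nu\in\cE_0$, then $T$ is invertible modulo $\nu$-null sets.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\alpha>0$, let $\Delta_\alpha$ be the set of invariant measures carried by a set of zero $\alpha$-dimensional Hausdorff measure. Let $G_{\alpha,\varepsilon}$ be the set of $\nu\in\Delta$ that give mass more than $1-\varepsilon$ to a finite union of open balls whose radii satisfy $\sum_ir_i^\alpha<\varepsilon$. It is open in $\Delta$, and $\Delta_\alpha=\bigcap_kG_{\alpha,2^{-k}}$ by the Borel--Cantelli lemma.

\emph{Step 1: recurrence} \cite{Boshernitzan}. Let $\nu\in\Delta_\alpha$. We claim that for $\nu$-a.e.\ $x$,
\begin{equation}\label{eq:recurrence}
 \sd(x,T^nx)\le n^{-1/\alpha}\qquad\text{for infinitely many }n .
\end{equation}
Cover a set of full measure by balls $B_i$ of diameter at most $r_i$, with $\sum_ir_i^\alpha<2^{-k}$. Let $E_i$ be the set of points of $B_i$ that do not return to $B_i$ within $m_i=\lfloor r_i^{-\alpha}\rfloor$ steps. The sets $T^{-j}E_i$, $0\le j\le m_i$, are disjoint, so $\nu(E_i)\le r_i^\alpha$. Hence, outside a set of measure $2^{-k}$, each $x$ has some $n\ge1$ with $\sd(x,T^nx)\le\min\{n^{-1/\alpha},2^{-k/\alpha}\}$. For a.e.\ $x$ this holds for all large $k$. The times $n$ are unbounded unless $x$ is periodic, in which case \eqref{eq:recurrence} is trivial.

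\emph{Step 2: lowering the dimension.} Suppose that $\Delta_\alpha$ is dense in $\Delta$, and let $0<1/\alpha'<\tau<1/\alpha+1/p$. We show that $\Delta_{\alpha'}$ is dense.

Let $\nu\in\Delta_\alpha$ be ergodic. By Birkhoff's theorem, there is $x$ satisfying \eqref{eq:recurrence} with $\mu_{x,n}\to\nu$. For the times $n$ in \eqref{eq:recurrence}, the error bound and \eqref{eq:orbit} give $\nu_n\in\Delta$ with $W_p(\nu_n,\mu_{x,n})\le\kappa n^{-1/\alpha-1/p}$. By Markov's inequality, the $n$ balls of radius $n^{-\tau}$ around the points $T^jx$ have total $\nu_n$-mass tending to $1$. Also $n\cdot n^{-\tau\alpha'}\to0$. Thus $\nu$ lies in the closure of $G_{\alpha',\varepsilon}$ for every $\varepsilon>0$.

A convex combination of $k$ elements of $G_{\alpha',\varepsilon/k}$ lies in $G_{\alpha',\varepsilon}$. Moreover, almost all ergodic components of an element of $\Delta_\alpha$ lie in $\Delta_\alpha$, so finite convex combinations of ergodic elements of $\Delta_\alpha$ are dense in $\Delta$. Hence each $G_{\alpha',\varepsilon}$ is dense, and so is $\Delta_{\alpha'}$ by Baire's theorem.

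\emph{Step 3: conclusion.} We have $\Delta_\alpha=\Delta$ for $\alpha>d$. By Step~2 and induction, every $\Delta_\alpha$ is a dense $G_\delta$ set, and so is $\bigcap_k\Delta_{1/k}$. Almost all ergodic components of an element of this intersection lie in $\cE_0$, which proves (i).

Ergodic measures are extreme points of $\Delta$. By (i) and Milman's converse to the Krein--Milman theorem, they are limits of measures $\nu_k\in\cE_0$. Apply \eqref{eq:recurrence} with $\alpha=1/k$ to a Birkhoff generic point of $\nu_k$ in its support. This proves (ii).

Statement (iii) is clear for a periodic orbit. Otherwise, let $L>1$ be a Lipschitz constant of $T$. The Bowen ball of length $n$ and radius $\varepsilon$ at $x$ contains $B(x,\varepsilon L^{-n})\cap X$, and $\nu$ has lower pointwise dimension zero a.e. So $\nu$ has entropy zero by the Brin--Katok formula \cite{BK}. Systems of entropy zero are invertible modulo null sets \cite[Chapter~4]{Walters}.
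\end{proof}

\subsection{Linearizing the error bound}

For a vector field $w$, let $(\mathcal Lw)(x):=w(Tx)-DT(x)w(x)$. Below, $\|\cdot\|_p$ is the norm of $L^p(\nu)$.

\begin{lemma}\label{lem:linear}
Let $\nu$ be ergodic, and let $T$ be invertible modulo $\nu$-null sets. Then, for every vector field $w\in L^p(\nu)$,
\begin{equation}\label{eq:linear}
 \dist_{L^p(\nu)}(w,\ker\mathcal L)\le\kappa\|\mathcal Lw\|_p .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_k=\mu_{x_k,n_k}\to\nu$ be as in Lemma~\ref{lem:dimension}(ii), and write $n=n_k$.

\emph{Step 1: a scale at which mass cannot be rearranged.}
The function $h(r):=-\int\log\mu_k(B(x,r))\dd\mu_k(x)$ is nonincreasing, with values in $[0,\log n]$. The interval $[n^{1-k},n^{-1}]$ contains $\lfloor(k-2)\log n/(2\log k)\rfloor$ nonoverlapping intervals of the form $[t/k,kt]$. For one of them, with $t=t_k$,
\[
 h(t/k)-h(kt)=O(\log k/k).
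\]
Note that $t\to0$ and $n^{-k}=o(t)$. Call $x$ \emph{heavy} if $\mu_k(B(x,t/k))>\frac12\mu_k(B(x,kt))$. By Markov's inequality, the heavy points have $\mu_k$-mass $1-o(1)$. Two heavy points cannot be at a distance in $(2t/k,kt/2]$: their small balls would be disjoint subsets of both large balls, and each would have more mass than the other. We have proved:
\begin{equation}\label{eq:rigid}
 \text{if }U_k',U_k''\sim\mu_k\text{ and }\sd(U_k',U_k'')/t\text{ is tight, then }\sd(U_k',U_k'')/t\to0\text{ in probability.}
\end{equation}

\emph{Step 2: a limiting variation.}
By density, we may assume that $w$ is smooth. Let $\phi(x):=\exp_x(tw(x))$, which maps $\Lambda$ into $X$ for large $k$. Uniformly on $\Lambda$, we have $\sd(T\phi(x),\phi(Tx))=t|\mathcal Lw(x)|+o(t)$. The orbit of $x_k$ closes up to $o(t)$, so $\rho_p(\phi_\#\mu_k)\le t\|\mathcal Lw\|_p+o(t)$. The error bound gives $\nu_k\in\Delta$ and random variables $U_k\sim\mu_k$ and $Y_k\sim\nu_k$ with
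\[
 \bigl(\E\,\sd(Y_k,\phi(U_k))^p\bigr)^{1/p}\le\kappa t\|\mathcal Lw\|_p+o(t).
\]
Write $Y_k=\exp_{U_k}(tV_k)$ along a minimal geodesic. The vectors $V_k$ are bounded in $L^p$, and $\sd(Y_k,\phi(U_k))/t-|V_k-w(U_k)|\to0$ in probability. Along a subsequence, $(U_k,V_k)$ converges in law to a pair $(U,V)$ with $U\sim\nu$ and, by Fatou's lemma,
\begin{equation}\label{eq:limit}
 \bigl(\E|V-w(U)|^p\bigr)^{1/p}\le\kappa\|\mathcal Lw\|_p .
\end{equation}

\emph{Step 3: the variation is invariant.}
Since $TY_k\sim Y_k$, the gluing lemma gives $(U_k',V_k')$ with the law of $(U_k,V_k)$ and with $\exp_{U_k'}(tV_k')=TY_k$. Let $U_k''\sim\mu_k$ be the successor of $U_k$ on the cycle $x_k,\dots,T^{n-1}x_k$, so that $\sd(U_k'',TU_k)\le n^{-k}$. Then
\[
 \sd(U_k',U_k'')\le t|V_k'|+\Lip(T)\,t|V_k|+o(t).
\]
By \eqref{eq:rigid}, $\sd(U_k',TU_k)/t\to0$ in probability. On the other hand, $TY_k$ is within $o(t)$ of $\exp_{TU_k}(t\,DT(U_k)V_k)$ in probability. So the distance between $(U_k',V_k')$ and $(TU_k,DT(U_k)V_k)$ in the tangent bundle tends to zero in probability. Hence $(TU,DT(U)V)$ has the law of $(U,V)$.

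Let $\bar v(x):=\E[V\mid U=x]$. By invertibility, conditioning on $TU$ is the same as conditioning on $U$. Therefore
\[
 \bar v(TU)=\E[DT(U)V\mid TU]=DT(U)\bar v(U),
\]
that is, $\bar v\in\ker\mathcal L$. Jensen's inequality and \eqref{eq:limit} give $\|\bar v-w\|_p\le\kappa\|\mathcal Lw\|_p$.
\end{proof}

\subsection{A uniform estimate on costates}

For $m\ge1$, let $H_m$ be the set of $x_0\in X$ with the following property. For all tangent vectors $\lambda_j$ at $x_j=T^jx_0$, $0\le j\le m+1$, with $\lambda_0=0$ and $\lambda_{m+1}=0$,
\begin{equation}\label{eq:costate}
 \|(\lambda_j)_j\|_{\ell^q}\le3\kappa\,\|(r_j)_j\|_{\ell^q},\qquad r_j:=\lambda_j-DT(x_j)^\top\lambda_{j+1}\quad(0\le j\le m).
\end{equation}
The sets $H_m$ are closed and decrease with $m$. Let $H:=\bigcap_mH_m$. A periodic orbit of period $n$ is \emph{hyperbolic} if $DT^n$ has no eigenvalue of modulus one along it.

\begin{lemma}\label{lem:costate}
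\leavevmode
\begin{enumerate}
\item If $\nu$ is as in Lemma~\ref{lem:linear} and has no atoms, then $\supp\nu\subseteq H$.
\item A hyperbolic periodic orbit of least period $n>m$ lies in $H_m$.
\item A full orbit with $x_j\in H$ for all sufficiently negative $j$ carries no nonzero bounded abnormal costate.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be as in Lemma~\ref{lem:linear}. By invertibility, the pairing $\int\ip{\lambda(Tx)}{\mathcal Lw(x)}\dd\nu$ identifies the dual of the target space of $\mathcal L$ with the vector fields $\lambda\in L^q(\nu)$. The adjoint is $(\mathcal L^*\lambda)(x)=\lambda(x)-DT(x)^\top\lambda(Tx)$. By \eqref{eq:linear}, the functional defined by $\lambda$ has norm at most $\kappa\|\mathcal L^*\lambda\|_q$ on the range of $\mathcal L$. The Hahn--Banach theorem then gives
\begin{equation}\label{eq:dual}
 \psi\in\ker\mathcal L^*\qquad\text{with}\qquad\|\lambda-\psi\|_q\le\kappa\|\mathcal L^*\lambda\|_q .
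\end{equation}
For the uniform measure on a hyperbolic periodic orbit, $\ker\mathcal L^*=\{0\}$. Since $x_0,\dots,x_m$ are distinct when $n>m$, this proves (ii).

For (i), we first note that $\dim\ker\mathcal L^*\le d$. Indeed, given $\psi^1,\dots,\psi^{d+1}$ in the kernel, the subspace $Q(x):=\{c\in\R^{d+1}\mid\sum_ic_i\psi^i(x)=0\}$ is nontrivial and satisfies $Q(Tx)\subseteq Q(x)$. By invariance of $\nu$ the dimensions agree a.e., and by ergodicity $Q$ is a.e.\ constant. So the $\psi^i$ are linearly dependent. The unit sphere of $\ker\mathcal L^*$ is thus compact, and there is $\varepsilon>0$ with
\begin{equation}\label{eq:spread}
 \|\psi\|_q\le2\|\psi\,\mathbf 1_{X\setminus S}\|_q\qquad\text{whenever }\psi\in\ker\mathcal L^*\text{ and }\nu(S)<\varepsilon .
\end{equation}

Let $x_0\in\supp\nu$, and let $(\lambda_j)$ be as in \eqref{eq:costate}. We work on an invariant set of full measure on which $T$ is bijective. Since $\nu$ is ergodic and has no atoms, every ball around $x_0$ contains a set $E$ with $0<\nu(E)<\varepsilon/(m+1)$ such that $E,TE,\dots,T^mE$ are disjoint. Let $S$ be their union. Define $\lambda$ on $T^jE$ by parallel transport of $\lambda_j$, and let $\lambda=0$ off $S$. Then $\mathcal L^*\lambda$ vanishes off $S$. As the ball shrinks,
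\[
 \|\lambda\|_q=\nu(E)^{1/q}\|(\lambda_j)\|_{\ell^q},\qquad\|\mathcal L^*\lambda\|_q=\nu(E)^{1/q}\bigl(\|(r_j)\|_{\ell^q}+o(1)\bigr).
\]
With $\psi$ from \eqref{eq:dual}, inequality \eqref{eq:spread} gives $\|\psi\|_q\le2\|\lambda-\psi\|_q$. Hence $\|\lambda\|_q\le3\kappa\|\mathcal L^*\lambda\|_q$, and \eqref{eq:costate} follows.

For (iii), let $(\lambda_j)$ be a bounded abnormal costate, fix $i\in\Z$, and put $\chi_j:=(1-|j-i|/N)_+$. For large $N$, we can apply \eqref{eq:costate} at the point $x_{i-N}$ to the sequence $(\chi_j\lambda_j)$. Its residuals are $(\chi_j-\chi_{j+1})\lambda_j$, so $|\lambda_i|=O(N^{1/q-1})$. Since $q>1$, we get $\lambda_i=0$.
\end{proof}

\subsection{Periodic points}

\begin{lemma}\label{lem:periodic}
Let $T^nx_0=x_0$ and $B:=DT^n(x_0)$.
\begin{enumerate}
\item The point $x_0$ lies on a $C^1$ submanifold of fixed points of $T^n$ of dimension $\dim\ker(B-\mathrm{Id})$.
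\item Every eigenvalue of $B$ of modulus one is a root of unity.
\end{enumerate}
In particular, if $T$ has no periodic arc, then all periodic orbits are hyperbolic.
\end{lemma}

\begin{proof}
We work in a chart with $x_0=0$ and write $F:=T^n$.

(i) Let $g(y):=F(y)-y$, and let $\Pi$ be the orthogonal projection whose kernel is the range of $B-\mathrm{Id}$. Then $D(\Pi g)(0)=0$. By the implicit function theorem, $S:=\{y\mid g(y)=\Pi g(y)\}$ is, near $0$, a $C^1$ submanifold of the stated dimension. We show that $g=0$ on $S$ near $0$.

Let $y\in S$ be small with $g(y)\ne0$. Apply the error bound to $\mu_{y,n}$. By Markov's inequality, some invariant measure gives mass at least $1/(2n)$ to the ball $D$ of radius $C_0|g(y)|$ around $y$, where $C_0$ does not depend on $y$. Fix an integer $K>2C_0$. The sets $F^{-iK}D$, $0\le i\le2n$, cannot be disjoint. So there are $y'\in D$ and $k\in[K,2nK]$ with $F^ky'\in D$. The points $F^jy'$, $j\le k$, stay within $O(|g(y)|)$ of $y$. Therefore, as $y\to0$,
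\[
 \Pi(F^ky'-y')=\sum_{j<k}\Pi g(F^jy')=k\,g(y)+o(|g(y)|).
\]
The left-hand side has norm at most $2C_0|g(y)|$, a contradiction for small $y$.

(ii) Suppose that $e^{i\theta}$ is an eigenvalue, with $\theta/2\pi$ irrational. Let $E$ be the real part of the span of the eigenvectors with eigenvalues of modulus one. All recurrent vectors of $B$ lie in $E$, so every finite $B$-invariant measure is carried by $E$. Let $v$ be the real part of an eigenvector for $e^{i\theta}$. Since $B|_E$ is semisimple, there is a linear $\varphi:\R^d\to\mathbb C$ with $\varphi(v)=1$ and $\varphi\circ B=e^{i\theta}\varphi$ on $E$.

By Dirichlet's theorem, $|B^Nv-v|\le C/N$ for infinitely many $N$. Fix such an $N$; the constants below do not depend on it. For small $t>0$, \eqref{eq:orbit} gives $\rho_p(\mu_{tv,nN})\le CtN^{-1-1/p}$. The atoms $F^j(tv)=tB^jv+o(t)$, $j<N$, have total mass at least $1/n$. So there is $\nu_t\in\Delta$ with $\nu_t(t\Sigma)\ge1/(2n)$, where $\Sigma$ is the union of the closed balls of radius $C'N^{-1-1/p}$ around the points $B^jv$, $j<N$.

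Restrict $\nu_t$ to the chart, dilate it by $1/t$, and let $\sigma$ be a vague limit point as $t\to0$. Then $\sigma$ has mass at most one and $\sigma(\Sigma)\ge1/(2n)$. Invariance of $\nu_t$ under $F$ gives $\sigma\ge B_\#\sigma$, and equality follows because the masses agree. Thus $\varphi_\#\sigma$ is invariant under an irrational rotation, hence under all rotations. It gives mass $O(r)$ to any disc of radius $r$ centered on the unit circle. Therefore $1/(2n)\le\sigma(\Sigma)=O(N^{-1/p})$, which is false for large $N$.

The last assertion follows from (ii), and from (i) applied to a multiple of $n$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A normal map satisfies $(\mathrm{EB}_p)$ by Theorem~\ref{thm:sufficient}. It has no periodic arc, since along such an arc $DT^n$ has the eigenvalue $1$, which yields a nonzero periodic abnormal costate.

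Conversely, assume $(\mathrm{EB}_p)$ and that there is no periodic arc. By Lemma~\ref{lem:periodic}, all periodic orbits are hyperbolic.

\emph{Step 1: $\Lambda$ is normal.}
By Lemma~\ref{lem:dimension}(i), the supports of the measures in $\cE_0$ have a dense union in $\Lambda$. By Lemmas~\ref{lem:dimension}(iii) and~\ref{lem:costate}(i), each of these supports lies in $H$ or is a periodic orbit. A limit of periodic points of bounded period is periodic. A limit of periodic points whose least periods tend to infinity lies in $H$, by Lemma~\ref{lem:costate}(ii). So every nonperiodic point of $\Lambda$ lies in $H$.

Consider a full orbit in $\Lambda$. If one of its points is not periodic, then neither are the earlier ones, and Lemma~\ref{lem:costate}(iii) applies. Otherwise it is a hyperbolic periodic orbit. In both cases it carries no nonzero bounded abnormal costate.

\emph{Step 2: $\cR\subseteq\Lambda$.}
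Take $\delta$ from Lemma~\ref{lem:shadow} with $K=\Lambda$, and let $0<r,\eta\le\delta$. Suppose that an $\eta$-cycle of length $n$ has $N\ge1$ points at distance more than $r$ from $\Lambda$. Keep these points, and use Lemma~\ref{lem:shadow} to replace each maximal run of the other points by a trajectory within distance $C\eta$. The new cycle has at most $2N$ nonzero jumps, each at most $C'\eta$, where $C'$ depends only on $T$. Let $\mu$ be its empirical measure. All invariant measures are carried by $\Lambda$, so
\[
 Nr^p\le n\,W_p(\mu,\Delta)^p\le\kappa^pn\,\rho_p(\mu)^p\le2N(\kappa C'\eta)^p .
\]
This is impossible when $\eta$ is small compared with $r$. Hence $\cR$ lies within distance $r$ of $\Lambda$, for every $r>0$. By Step~1, $\cR$ is normal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diffeo}]
By Proposition~\ref{prop:faces}(ii), statement (b) is $(\mathrm{EB}_1)$, so it suffices to treat (a). If there is no periodic arc, combine Theorem~\ref{thm:main} with Proposition~\ref{prop:classical}.

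Now let $T$ preserve volume. Anosov diffeomorphisms are normal, and Example~\ref{ex:finite} covers those of finite order. Conversely, assume $(\mathrm{EB}_p)$.

Suppose first that the periodic points have positive volume. Then the fixed points of some $T^n$ have a Lebesgue density point, at which $DT^n=\mathrm{Id}$. The set of fixed points of $T^n$ with $DT^n=\mathrm{Id}$ is thus nonempty and closed. It is open by Lemma~\ref{lem:periodic}(i). Since $M$ is connected, $T^n=\mathrm{Id}$.

Otherwise, almost all ergodic components of the volume have no atoms. Since $T$ is invertible, Lemma~\ref{lem:costate}(i) applies to each of them. So the closed set $H$ has full volume, and $H=M$. By Lemma~\ref{lem:costate}(iii), $T$ is normal. Poincar\'e recurrence gives $\cR=M$, and $T$ is Anosov by Proposition~\ref{prop:classical}.
\end{proof}

\end{document}
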